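# Limits of Couplings for Multinomial and Metropolis Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Hamiltonian Monte Carlo (HMC) runs two coupled chains until they meet. Trajectory lengths that are good for mixing are often bad for meeting, and Xu et al. (2021) proposed optimal transport couplings of multinomial HMC to ease this conflict. We prove that no coupling of the transitions can remove it. For large $\kappa$ and $d\ge\kappa^3$, we construct a strongly log-concave target on $\mathbb R^d$, with condition number at most $2\kappa$, on which ideal multinomial HMC mixes in $O(\log d)$ iterations. At the same trajectory length, every Markovian coupling of multinomial HMC or of the no-U-turn sampler needs $\exp(\Omega(\log^2\kappa))$ iterations to meet. Metropolis HMC with long trajectories needs $\exp(\Omega(d/\kappa))$. The bounds extend to couplings that plan several iterations jointly: for $d\asymp\kappa^3$, meeting in polynomial time requires a look-ahead of order $\log d$, and that much suffices. We also prove that multinomial sampling does help. At fixed $\kappa$, its coupling meets in time polynomial in $d$ at every fixed long trajectory length.

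## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation $\int h\,d\pi$ by averaging $h$ along a chain that leaves $\pi$ invariant. A chain started away from equilibrium gives a biased average, and running many short chains in parallel does not reduce the bias. Couplings remove it: two copies of the chain evolve jointly until they meet, and their differences supply a correction (Glynn and Rhee, 2014; Jacob et al., 2020). The price is the meeting time.

For HMC this price can be high. Heng and Jacob (2019) coupled Metropolis HMC by sharing the momentum, and found that the parameters that mix best may not let the chains meet. Xu et al. (2021) turned to multinomial HMC, which draws the next state from a whole trajectory, and matched the two trajectories by optimal transport. Meeting became more robust in their experiments, which suggested that a sampler could be tuned for mixing and then coupled as it is. Their theory, however, covers only short trajectories. It is long trajectories that reduce the cost of HMC from the condition number to its square root (Lu and Wang, 2022; Mitra et al., 2026).

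We ask whether *any* coupling can keep up with long trajectories. A coupling may inspect all possible trajectories of both chains and pair different momenta and different integration times. Instability under a shared momentum therefore does not settle the question. We obtain four results.

First, the conflict between mixing and meeting is intrinsic. On a smooth, strongly log-concave target, every Markovian coupling is superpolynomially slow for multinomial HMC and the no-U-turn sampler (NUTS), and exponentially slow for Metropolis HMC (Theorem 5.1). This includes exact optimal transport between the full transition kernels, for any cost function.

Second, we determine how far a coupling must look ahead on this target. For ideal multinomial HMC and $d\asymp\kappa^3$, order $\log d$ iterations are necessary and sufficient (Theorem 5.1 and Proposition 5.2). That is enough time for the chain to mix.

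Third, the advantage of multinomial over Metropolis HMC is provable. At fixed condition number, the maximal coupling of Xu et al. meets in polynomial time, while on our target every Markovian coupling of the corresponding Metropolis sampler needs $\exp(\Omega(\sqrt d))$ iterations (Proposition 5.3).

Finally, tuning the trajectory length does not restore acceleration. The worst-case cost of meeting is at least $\kappa^{1-o(1)}$, against $\sqrt\kappa$ for mixing (Corollary 5.4).

## 2 Background

### 2.1 Unbiased MCMC with couplings

Let $\mathcal K$ be a $\pi$-invariant kernel. Two chains are started independently from a law $\pi_0$, one is advanced by a fixed lag, and they then evolve jointly. We call them $X$ and $Y$ and count time from the start of the joint evolution. The unbiased estimator cannot be returned before they meet, so the meeting time bounds its cost from below.

### 2.2 Hamiltonian Monte Carlo

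Let $\pi\propto e^{-U}$ and $H(q,P)=U(q)+|P|^2/2$. Each iteration draws a fresh momentum $P\sim\mathcal N(0,I_d)$. The *trajectory* from $(q,P)$ is the solution of $\ddot q=-\nabla U(q)$, or its leapfrog approximation with step size $\varepsilon$. A sampler is *ideal* if it uses the exact solution.

**Metropolis HMC** proposes the endpoint of a trajectory and applies an accept–reject step. The length is fixed, or is drawn independently of the state (Neal, 2011).

**Multinomial HMC** places a window of length $T$ uniformly around time zero and selects a point in it with probability proportional to $e^{-H}$ (Betancourt, 2017). In the ideal case the selected time is the difference of two independent uniform variables on $[0,T]$.

**NUTS** doubles the window until it detects a U-turn or would exceed a maximal length $T$ (Hoffman and Gelman, 2014). We allow both multinomial and biased progressive selection (Betancourt, 2017).

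As in Heng and Jacob (2019), each sampler may be mixed with random-walk Metropolis. With probability $\alpha$ it then proposes $q+\sigma P$ instead. We assume $\sigma\le 1/(2\sqrt d)$ throughout.

### 2.3 Coupled MCMC kernels

Fix an integer $r\ge1$. We call multiples of $r$ *boundaries*, and the iterations between consecutive boundaries a *block*. A coupling has *look-ahead $r$* if there is a filtration $(\mathcal F_i)_{i\in r\mathbb N}$, containing both paths up to time $i$, with the following property. Given $\mathcal F_i$, the next block of each chain is distributed as $r$ steps of $\mathcal K$ from its current state.

The joint law of the two blocks is arbitrary, and computation is not limited. The meeting time $\tau$ is the first boundary $i$ with $X_i=Y_i$.

The case $r=1$ contains all Markovian couplings, including those of Heng and Jacob (2019), Bou-Rabee et al. (2020) and Xu et al. (2021). General $r$ contains all couplings of $\mathcal K^r$. By sampling them conditionally on each path, we may assume that the momenta and integration times are part of the blocks.

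## 3 A Target That Resists Coupling

Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute. We take $\kappa$ larger than an absolute constant and $d\ge\kappa^3$.

### 3.1 Construction

Let $\lambda$ be the largest integer with $5\lambda^{1014}\le\kappa$, and set
$$
k=\lambda^5,\quad \Lambda=\lambda^{10},\quad \eta=\Lambda^{-25},\quad \omega=\lambda^7\eta^{-2}=\lambda^{507},\quad N=\Big\lfloor \frac d{20k}\Big\rfloor,\quad m=kN .
$$
The exponents are not optimized.

Split $q=(s,x,w)$ into a *slow* part $s\in\mathbb R^N$, a *fast* part $x\in\mathbb R^m$ and a remainder $w$. Split $P=(v,p,p_w)$ in the same way. Given frequencies $\omega_j\in[\omega,2\omega]$, we use the normalized variables
$$
\xi=s/\sqrt N,\qquad \nu=v/\sqrt N,\qquad y_j=\omega_jx_j .
$$

Operations on vectors in $\mathbb R^m$ are coordinatewise. We write $\langle b\rangle=m^{-1}\sum_jb_j$ and $\|b\|=\langle b^2\rangle^{1/2}$, and keep $|\cdot|$ for the Euclidean norm. Given symmetric $N\times N$ matrices $G_1,\dots,G_m$, let
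$$
\mathcal A(M)_j=\operatorname{Tr}(G_jM),\qquad \mathcal A^*(b)=\frac1m\sum_jb_jG_j .
$$
We draw the $\omega_j$ uniformly and the $G_j$ standard Gaussian for the Frobenius inner product, all independently. We then fix one draw with the properties listed in Appendix B.1.

Let $\rho$ be smooth, odd and nondecreasing, equal to the identity on $[-1,1]$, constant on $[2,\infty)$ and bounded by $2$. Let $\chi$ be smooth, equal to $1$ on $[0,9]$ and to $0$ on $[16,\infty)$. Define
$$
\psi(y)=\Lambda^2\rho(y/\Lambda)^2-1,\qquad g(f)=\tfrac12\big[\big(1+\eta\Lambda^7\rho(f/\Lambda^7)\big)^2-1\big].
$$
The potential is
$$
U=\tfrac12\big(|s|^2+|y|^2+|w|^2\big)+R,\qquad R=\chi(|\xi|^2)\sum_{j=1}^m\psi(y_j)\,g(\xi^\top G_j\xi). \tag{1}
$$
Let $\pi_G$ be the Gaussian law obtained by dropping $R$.

**Lemma 3.1.** *In the coordinates $(s,y,w)$,*
$$
|R|\le\Lambda^{-15}N,\qquad |\nabla R|\le\Lambda^{-15}\sqrt N,\qquad \|\nabla^2R\|_{\rm op}\le\Lambda^{-15}.
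$$
*In the original coordinates, $\tfrac12I\preceq\nabla^2U\preceq\kappa I$ and $\min U=U(0)=0$.*

*Proof.* See Appendix B.1. ∎

The Hessian of $U$ is thus within a factor $1\pm\Lambda^{-15}$ of a constant matrix.

### 3.2 An illustration of the obstruction

This subsection is informal. Away from the cutoffs, the $j$-th fast coordinate is an oscillator with frequency $\omega_j(1+\eta\,\xi^\top G_j\xi)$. After time $t$ it reaches approximately $y_j\cos\varphi_j+p_j\sin\varphi_j$, where
$$
\varphi_j=\omega_jt\,\big(1+\eta\,\mathcal A(M)_j\big) \tag{2}
$$
and $M$ is the time average of $\xi\xi^\top$. Three effects form a loop.

1. The fast amplitudes perturb the stiffness of the slow part. Chains with different amplitudes have different values of a statistic of $M$. That statistic concentrates, so no pairing of momenta can equalize it.
2. The high frequencies turn this small difference into unrelated phases.
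3. The phases are visible in the positions. A coordinate with $|\cos\varphi_j|\approx1$ keeps its size, and one with $\cos\varphi_j\approx0$ forgets it. The $m$ phases depend on only $O(N)$ parameters, too few for a choice of momenta to hide this pattern.

Different phases therefore produce different amplitudes, and the loop starts again.

## 4 Theoretical analysis

**Proof sketch.** We track the fast coordinates that exceed $1$ in absolute value in exactly one chain. Once these are numerous, a detectable bias survives many further moves, whatever the coupling does. One non-resonant block then amplifies that bias back to a large disagreement. The chains can therefore meet only after an unlikely run of exceptional iterations. After initialization, every concentration estimate concerns a single chain, which is why the coupling has no influence on them.

We make two assumptions.

**Assumption 1 (Sampler).** *The kernel $\mathcal K$ preserves the target (1). Each iteration draws a fresh $P\sim\mathcal N(0,I_d)$. By any randomized rule depending on $(q,P)$, it then does one of the following:*

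- *it stays at $q$;*
- *it makes a **local step** to $q+\sigma P$;*
- *it makes a **move** to the position at a time $t$ on the trajectory from $(q,P)$, with $0<|t|\le\lambda$.*

*Trajectories are exact or use a step size $\varepsilon\le\kappa^{-2}$.*

**Assumption 2 (Initialization).** *$X_0$ and $Y_0$ are independent. Each has law $\pi_0\mathcal K^\ell$ for some $\ell\ge0$, with $\pi_0\in\{\pi,\pi_G\}$.*

Call a move *resonant* if $|\sin t|<1/\lambda$. This includes all very short moves. For a large absolute constant $C_1$ and a small absolute constant $c_1$, chosen in that order, set
$$
J=\lfloor c_1\log\lambda\rfloor,\qquad S=\lfloor J/(5r)\rfloor,\qquad \delta=e^{-C_1r}.
$$
We consider look-aheads $r\le J/10$, and take $c_1$ small enough that $\delta\ge\lambda^{-1/64}$.

### 4.1 Failure to meet via regular schedules

**Condition 1 (Regular schedule).** *Up to time $n$, any $J$ or fewer consecutive moves of the chain include fewer than $S$ resonant ones. Any stretch of iterations without a move contains at most $\sqrt d/\kappa$ local steps.*

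This is a property of one chain and does not involve the coupling.

**Theorem 4.1.** *Under Assumptions 1 and 2, consider any coupling with look-ahead $r\le J/10$. For each $n\ge1$ there is an event $\mathcal G_n$, of probability at least $1-ne^{-d/\kappa}$, on which the following holds. If both chains satisfy Condition 1, then*
$$
|X_i-Y_i|\ge\sqrt d/\kappa\qquad\text{at every boundary } i\le n .
$$

### 4.2 Memory and renewal of disagreement

Tildes denote quantities of the chain $Y$. Put $a=\psi(y)$ and $\mathsf I(y)=\mathbf 1\{|y|>1\}=\mathbf 1\{a>0\}$. Let
$$
D_i=\langle|\mathsf I(y)-\mathsf I(\tilde y)|\rangle
$$
be the disagreement at time $i$. A boundary $i$ is *separated* if $D_i\ge\delta$.

Throughout a block, $b$ denotes the vector $\mathsf I(y)-\mathsf I(\tilde y)$ at the last separated boundary not later than the start of the block. A block is *active* if at least one chain moves in it, and the first move of each chain that moves is non-resonant.

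The event $\mathcal G_n$ is defined in Appendix B.3, and time $0$ is separated on it. The next two lemmas hold up to time $n$ on $\mathcal G_n$, when both chains satisfy Condition 1.

**Lemma 4.2 (Memory).** *Let $i_0<i$ be boundaries, where $i_0$ is the last separated boundary before $i$, and let $b$ be its disagreement vector. If each chain makes at most $J$ moves between them, then at time $i$*
$$
\langle ba\rangle\ge1/\lambda,\qquad \langle b\tilde a\rangle\le-1/\lambda. \tag{3}
$$

*Proof.* On average, a move multiplies $a$ by $\cos^2\varphi$, which preserves signs. See Appendix B.5 for the full proof. ∎

**Lemma 4.3 (Renewal).** *If (3) holds at the start $i$ of an active block, then $D_i+D_{i+r}\ge2\delta$.*

*Proof.* Appendix B.6 establishes the loop of Section 3.2. ∎

*Proof of Theorem 4.1.* Fix a boundary $i_1\le n$, and let $i_0\le i_1$ be the last separated boundary. We show by induction over boundaries $i\in[i_0,i_1]$ that each chain makes at most $J/2$ moves between $i_0$ and $i$.

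Suppose this holds at $i-r$. Each chain then makes at most $J$ moves up to $i$, so (3) holds at all boundaries in $(i_0,i]$. None of these is separated. By Lemma 4.3, no block between $i_0+r$ and $i$ is active.

An inactive block that contains a move contains a resonant one, so Condition 1 allows at most $2S$ such blocks. Each chain has therefore made at most $r+2Sr\le J/2$ moves. This completes the induction.

If $i_1>i_0$, then (3) gives $\langle|a-\tilde a|\rangle\ge2/\lambda$ at time $i_1$. If $i_1=i_0$, the same bound follows from $D_{i_0}\ge\delta$ and property (T3) of Appendix B.2. Since $\psi$ is $C\Lambda$-Lipschitz,
$$
|X_{i_1}-Y_{i_1}|\ge \frac{c\sqrt m}{\lambda\Lambda\omega}\ge\frac{\sqrt d}{\kappa}. \qquad\blacksquare
$$

## 5 Meeting time comparisons

### 5.1 Meeting against mixing

**Theorem 5.1.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge\kappa^3$, take the target (1), and let Assumption 2 hold. Every coupling with look-ahead $r\le c\log\kappa$ satisfies these bounds for all $n\ge1$.*

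*(a) For Metropolis HMC with lengths in $[1,3]$ and $\alpha=0$, ideal or with $\varepsilon\le\kappa^{-2}$,*
$$\mathbb P(\tau\le n)\le n\,e^{-d/\kappa}.$$

*(b) For Metropolis HMC with lengths in $[1,3]$ and $\alpha\le1/2$, ideal or with $\varepsilon\le d^{-2}$,*
$$\mathbb P(\tau\le n)\le n\,e^{-c\sqrt d/\kappa}.$$

*(c) For multinomial HMC or NUTS with $1\le T\le\kappa^c$ and $\alpha\le1/2$, ideal or with $\varepsilon\le d^{-2}$,*
$$\mathbb P(\tau\le n)\le n\exp\big(-c\log^2\kappa\,/\,r\big).$$

*Proof.* In case (a) there are no resonant moves and no local steps, so Condition 1 always holds and Theorem 4.1 applies. Appendix B.7 bounds the probability that Condition 1 fails in the other two cases. ∎

For $d\ge\kappa^6$, part (a) includes the customary step size $\kappa^{-1/2}d^{-1/4}$. The next result shows that slow meeting is not caused by slow mixing.

**Proposition 5.2.** *Take the target (1) and $\alpha=0$. Ideal multinomial HMC with $T=8$ satisfies*
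$$
\sup_{|q|\le d}\|\mathcal K^n(q,\cdot)-\pi\|_{\rm TV}\le1/10\qquad\text{for } n\ge C\log d .
$$
*Under Assumption 2, some coupling with look-ahead $\lceil C\log d\rceil$ meets in its first block with probability at least $3/4$. Ideal Metropolis HMC with length uniform on $[1,3]$ has spectral gap at least an absolute constant.*

*Proof.* We combine the entropy contraction of Mitra et al. (2026) with a one-step smoothing bound. See Appendix B.8. ∎

Take $d=\lceil\kappa^3\rceil$. Markovian couplings of this multinomial sampler then need $d^{\Omega(\log d)}$ iterations. For $A\ge1$, meeting within $d^A$ iterations with probability $1/2$ requires $r\ge(c/A)\log d$. Proposition 5.2 shows that this order of look-ahead is attained.

### 5.2 Multinomial against Metropolis HMC

For ideal multinomial HMC the weights are uniform, so the maximal coupling of Xu et al. shares both $P$ and $t$. Its random-walk component uses maximally coupled proposals and a common uniform variable.

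**Proposition 5.3.** *Fix $\kappa\ge1$, $T\ge1$ and $\alpha\in(0,1/2]$, and let $\sigma=1/(2\sqrt{\kappa d})$. Start both chains in stationarity. Uniformly over $C^2$ potentials with $\frac12I\preceq\nabla^2U\preceq\kappa I$, this coupling satisfies*
$$
\mathbb P\big(\tau>d^{\,C\kappa^2\log(2\kappa T)}\big)\to0\qquad(d\to\infty).
$$

*Proof.* A run of $O(\kappa^2\log d)$ short moves brings the chains together, and has probability polynomial in $1/d$. See Appendix B.9. ∎

Fix a large $\kappa$ and a length $T\in[1,3]$, and use the same target and the same random-walk component for both samplers. Multinomial HMC then meets in polynomial time. By Theorem 5.1(b), every Markovian coupling of Metropolis HMC needs $\exp(\Omega(\sqrt d))$ iterations.

### 5.3 Tuning the trajectory length

Charge $T\sqrt\kappa$ per iteration, which is the trajectory length in units of the fastest time scale. For $T=8$, multinomial HMC reduces relative entropy by a constant factor at cost $O(\sqrt\kappa)$ (Mitra et al., 2026). With short trajectories, a shared momentum halves the distance between the chains at cost $O(\kappa)$ (Chen and Vempala, 2022). For meeting, the latter order is nearly optimal.

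**Corollary 5.4.** *Let $\kappa$ be large, $d\ge\kappa^3$ and $0<T\le\kappa^c$. There is a potential with $\frac12I\preceq\nabla^2U\preceq\kappa I$ for which the following holds. From independent stationary starts, every Markovian coupling of ideal multinomial HMC with $\alpha=0$ has*
$$
\tau\,T\sqrt\kappa\ge\kappa\,e^{-C\sqrt{\log\kappa}}
$$
*with probability at least $1/2$.*

*Proof.* Let $T'=\min(T,1)$ and $\kappa'=\kappa T'^2$.

Suppose first that $\log\kappa'\ge C\sqrt{\log\kappa}$. Build (1) with $\kappa'$ in place of $\kappa$, and use the potential $U(q/T')$. This rescales time by $T'$. For $C$ large, Theorem 5.1(c) gives $\tau\ge\kappa$ with probability at least $1/2$. Also $T\sqrt\kappa\ge1$.

Otherwise $T<1$, and we take the standard Gaussian. We may assume that the chains stay together after meeting. For $n=\lfloor T^{-2}\rfloor$ we have $X_n=\theta X_0+\sqrt{1-\theta^2}\,Z$, where $\theta\ge(\cos T)^n\ge1/2$ and $Z$ is standard Gaussian and independent of $(X_0,Y_0)$. The same holds for $Y$. Hence
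$$X_n\cdot(X_0-Y_0)>0>Y_n\cdot(X_0-Y_0)$$
with probability $1-O(e^{-cd})$. On this event $\tau\ge T^{-2}$, so the cost is at least $\kappa/\sqrt{\kappa'}$. ∎

## 6 Related Work

The works closest to ours are Heng and Jacob (2019) and Xu et al. (2021), which prove geometric tails for short trajectories and study longer ones empirically. Quantitative contraction for short trajectories is due to Mangoubi and Smith (2021), Chen and Vempala (2022) and Bou-Rabee et al. (2020). Proposition 5.3 quantifies the argument of Heng and Jacob that waits for a run of contracting steps. Bou-Rabee and Oberdörster (2024) analyze NUTS on the standard Gaussian by coupling. Theorem 5.1 limits how far one-step coupling arguments can extend beyond Gaussians.

Maximal couplings of whole paths always exist (Griffeath, 1975), but Markovian ones can be inefficient (Burdzy and Kendall, 2000). Kumar and Ramesh (2001) proved an exponential lower bound for Markovian couplings of the rapidly mixing Jerrum–Sinclair chain. For kinetic Langevin dynamics with quadratic potentials, Bou-Rabee et al. (2026) show that Markovian couplings miss the asymptotic decay rate of total variation. Their obstruction comes from degenerate noise over short times, whereas our couplings control a full momentum refreshment and see entire trajectories.

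The tools in our proofs are classical: averaging for slowly modulated oscillators, Mehler's formula, and Gaussian concentration with nets (Vershynin, 2018).

## 7 Conclusion

Multinomial sampling makes HMC provably easier to couple than Metropolis sampling. Even so, no coupling of single transitions, or of $o(\log d)$ transitions at a time, makes meeting as fast as mixing on all strongly log-concave targets.

The results have limits. The target is a worst case with very large constants, and a good preconditioner would remove its ill-conditioning. The multinomial and NUTS bounds assume accurate integration, and the positive results concern ideal dynamics. The exact worst-case meeting time of multinomial HMC, between Theorem 5.1(c) and Proposition 5.3, remains open.

## A Additional Background

### A.1 Properties of leapfrog integration

Let $H_0=H(q,P)\le2d$ and $\varepsilon\le\kappa^{-2}$, and consider times up to $\lambda$. By Lemma 3.1, $|\nabla U|^2\le2\kappa U$. One leapfrog step from $q$ to $q'$ changes $H$ by
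$$
\tfrac{\varepsilon^2}8\big(|\nabla U(q')|^2-|\nabla U(q)|^2\big)+O(\kappa|q'-q|^2)=O(\kappa\varepsilon^2H).
$$
Along the whole trajectory, therefore,
$$
|H-H_0|\le C\kappa\varepsilon\lambda H_0 . \tag{4}
$$

Let $q_\ell$ be the leapfrog positions. Define a path with initial data $(q,P)$ by $\ddot q(u)=-\nabla U(q_\ell)$ for $|u-\ell\varepsilon|<\varepsilon/2$. Its velocities at integer and half-integer steps are the leapfrog momenta. It follows that $|q(u)-q_\ell|\le C\varepsilon\lambda\sqrt{\kappa d}\le\eta^2\sqrt N/\kappa$ for such $u$, and hence
$$
\ddot q=-\nabla U(q)+\zeta,\qquad|\zeta|\le\eta^2\sqrt N . \tag{5}
$$
Exact trajectories satisfy (5) with $\zeta=0$.

## B Technical Details

### B.1 The random design and proof of Lemma 3.1

Consider pairs $(t,M)$ with $t\in[0,\lambda]$ and $M\succeq0$ of rank at most $4$ and trace at most $2$. Fix an $\omega^{-2}$-net $\mathcal M$ of this set for the distance $|t-t'|+\|M-M'\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Writing $M=ZZ^\top$ with $Z\in\mathbb R^{N\times4}$ shows that we can take $\log|\mathcal M|\le CN\log\lambda$.

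Each element of $\mathcal M$ has a phase vector $\varphi$ given by (2). A *weight* is a product $W=\prod_l\cos^2\varphi^{(l)}$ over at most $J$ elements of $\mathcal M$. There are at most $\exp(CN\log^2\lambda)$ weights.

We write $\mathbf E$ and $\mathbf P$ for averages over one fresh draw $(\omega_j,G_j)$, with the elements of $\mathcal M$ held fixed. With positive probability, the design has the following properties for all $b,e\in\mathbb R^m$ and all weights $W,\tilde W$.

- **(G1)** $\|\mathcal A^*b\|_{\rm op}\le C\|b\|$. By duality, $\|\mathcal AM\|\le C\|M\|_*$ for all $M$.
- **(G2)** $|\operatorname{Tr}\mathcal A^*b|\le\eta^2N\|b\|$ and $\big|\frac{2k}N\operatorname{Tr}(\mathcal A^*b\,\mathcal A^*e)-\langle be\rangle\big|\le\eta\|b\|\|e\|$.
- **(G3)** $\langle|W-\tilde W|\rangle\ge\mathbf E|W-\tilde W|-\lambda^{-2}$ and $\langle\mathbf 1\{W\le\lambda^{-1/2}\}\rangle\le\mathbf P(W\le\lambda^{-1/2})+\lambda^{-2}$.

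For (G1), if $\|b\|=|z|=1$ then $z^\top\mathcal A^*(b)z$ is Gaussian with variance $1/m$. Take a union bound over nets of total size $C^{m+N}$.

For (G2), with high probability the vector $(\operatorname{Tr}G_j)_j$ has norm $\|\cdot\|$ at most $2\sqrt N$. The Gram matrix of the $G_j$, divided by $N(N+1)/2$, is with high probability within $C\sqrt{k/N}$ of the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). Both errors are small enough because $d\ge\kappa^3$.

For (G3), Hoeffding's inequality gives failure probability at most $e^{-2m\lambda^{-4}}=e^{-2\lambda N}$ for each inequality and each choice of weights. This beats the number of choices.

We now prove Lemma 3.1. We have $|\psi|\le C\Lambda^2$, $|\psi'|\le C\Lambda$, $|\psi''|\le C$, $|g|\le C\eta\Lambda^7$ and $|g'|+|g''|\le C\eta$. Put $f=\mathcal A(\xi\xi^\top)$. On $|\xi|\le4$, property (G1) gives
$$
\sum_j(\nabla_sf_j\cdot z)^2\le Ck|z|^2,\qquad\Big\|\sum_jb_j\nabla_s^2f_j\Big\|_{\rm op}=2k\|\mathcal A^*b\|_{\rm op}\le Ck\|b\| .
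$$
So the sum in (1), its gradient and its Hessian are bounded there by $Ck\eta\Lambda^9$ times $N$, $\sqrt N$ and $1$ respectively. The first two derivatives of $\chi(|\xi|^2)$ in $s$ are $O(N^{-1/2})$ and $O(N^{-1})$. Since $Ck\eta\Lambda^9\le\Lambda^{-15}$, the bounds on $R$ follow.

The bounds on $\nabla^2U$ follow from $5\omega^2\le\kappa$. Finally, $R$ and $\nabla R$ vanish at the origin. ∎

### B.2 A single trajectory

Put $A_j^2=y_j^2+p_j^2$. Call $(q,P)$ *typical* if the following hold.

- **(T1)** The $2\times2$ Gram matrices of $(s,v)$, $(y,p)$ and $(w,p_w)$, each divided by the corresponding dimension, are entrywise within $\Lambda^{-1}$ of the identity.
- **(T2)** $\langle A^2\mathbf 1\{A>\Lambda/2\}\rangle\le\Lambda^{-10}$.
- **(T3)** $\langle\mathbf 1\{|a|\le\lambda^{-1/8}\}\rangle\le\lambda^{-1/8}$.

Typical points have $H\le2d$. Replacing $(t,P)$ by $(-t,-P)$ if necessary, we take every move to have $t>0$. Define
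$$
e=(A^2/2-1)\mathbf 1\{A\le\Lambda/2\},\qquad V=2k\eta\,\mathcal A^*(e),
$$
$$
\xi^0(u)=\xi\cos u+\nu\sin u,\qquad\xi^1(u)=-\tfrac12V\big(u\sin u\;\xi+(\sin u-u\cos u)\,\nu\big).
$$
By (G1), $\|V\|_{\rm op}\le Ck\eta\Lambda^2$. At a typical point this gives $|\xi^1(u)|\le\eta\Lambda^3$ for $u\le\lambda$. The matrix
$$
\hat M=\frac1t\int_0^t(\xi^0+\xi^1)(\xi^0+\xi^1)^\top du
$$
has rank at most $4$ and trace $1+O(\Lambda^{-1})$. Take the element of $\mathcal M$ nearest to $(t,\hat M)$. We call its matrix $M$ and its phase vector $\varphi$ *the matrix and phase of the move*.

**Lemma B.1.** *A move from a typical point ends at a position with*
$$
|\xi'-\xi^0(t)|\le\Lambda^{-14},\qquad\langle|y'-y\cos\varphi-p\sin\varphi|\rangle\le\Lambda^{-2}.
$$

*Proof.* We work with the path (5). Its endpoint differs from the leapfrog endpoint by $O(\eta^2)$ in both of these norms.

*Step 1: the slow path.* By Lemma 3.1, $|\ddot\xi+\xi|\le2\Lambda^{-15}$. So $\xi(u)$ and $\dot\xi(u)$ are within $C\lambda\Lambda^{-15}$ of $\xi^0(u)$ and $\dot\xi^0(u)$. This proves the first claim and shows that $\chi=1$ near the path.

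*Step 2: the fast path.* Let $Z_j=|f_j(0)|+\int_0^t|\dot f_j|$ and $Z_j'=\int_0^t|\zeta_j|$, where $\zeta_j$ is the component of $\zeta$ along $x_j$. By (G1) and (5), $\|Z\|\le C\lambda$ and $\|Z'\|\le\lambda\eta^2$.

Call $j$ *tame* if $A_j\le\Lambda/2$, $Z_j\le\Lambda^7$ and $Z'_j\le\eta$. By (T2) and Markov's inequality, all but a fraction $C\Lambda^{-12}$ of the indices are tame.

Let $j$ be tame. While $|y_j(u)|\le\Lambda$, we have $\ddot x_j=-\Omega_j^2x_j+\zeta_j$ with $\Omega_j=\omega_j(1+\eta f_j)$. The variable $z=\Omega_jx_j+\mathrm i\dot x_j$ satisfies
$$
\dot z=-\mathrm i\Omega_jz+(\dot\Omega_j/\Omega_j)\operatorname{Re}z+\mathrm i\zeta_j ,\qquad\int_0^t|\dot\Omega_j/\Omega_j|\le2\eta\Lambda^7 .
$$
With $\theta_j(u)=\int_0^u\Omega_j$, Grönwall's inequality gives
$$
y_j(u)=y_j\cos\theta_j(u)+p_j\sin\theta_j(u)+O(\eta\Lambda^8). \tag{6}
$$
In particular $|y_j(u)|$ never reaches $\Lambda$, so (6) holds on all of $[0,t]$.

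*Step 3: the force on the slow part.* The slow equation is
$$
\ddot\xi=-\xi-2k\,\mathcal A^*\big(\psi(y(u))\,g'(f(u))\big)\,\xi+O(\eta^2).
$$
Let $o_j(u)=\frac12\operatorname{Re}\big((y_j+\mathrm ip_j)^2e^{-2\mathrm i\theta_j(u)}\big)$ for tame $j$, and $o_j=0$ otherwise. Write
$$\psi(y(u))\,g'(f(u))=\eta\,\big(e+o(u)+o'(u)\big).$$
By (6), $o'_j=O(\eta\Lambda^9)$ for tame $j$. For the other indices $o'_j=O(\Lambda^2)$. Hence $\|o'(u)\|\le C\Lambda^{-4}$. Since $\dot\theta_j/\omega_j=1+O(\eta\Lambda^7)$ for tame $j$, we also have
$$\Big|\int_0^uo_j\Big|\le C\Lambda^2(\omega^{-1}+\lambda\eta\Lambda^7)\le\Lambda^{-4}.$$

In Duhamel's formula for $\xi$, replace $\xi$ by $\xi^0$ inside the integral using Step 1, drop $o'$, and integrate the term with $o$ by parts. By (G1), the total error is at most $C\lambda k\eta\Lambda^{-4}$. The remaining term is $-V\int_0^u\sin(u-u')\xi^0(u')\,du'=\xi^1(u)$. Thus
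$$
|\xi(u)-\xi^0(u)-\xi^1(u)|\le\eta\Lambda^{-3}.
$$

*Step 4: the phases.* The vector $\theta(t)$ is given by (2), with the time average of $\xi(u)\xi(u)^\top$ in place of $M$. By Step 3 and (G1),
$$\|\theta(t)-\varphi\|\le C\omega\lambda\eta^2\Lambda^{-3}+C/\omega\le C\lambda^{-2}\Lambda^{-2}.$$
By (6) and Cauchy–Schwarz, the tame indices contribute $O(\lambda^{-2}\Lambda^{-2})$ to the second claim. The others contribute $O(\Lambda^{-6})$, because the energy bound gives $\|A\|+\|y'\|\le C$. ∎

The average of $(\cos u,\sin u)^\top(\cos u,\sin u)$ over $[0,t]$ has least eigenvalue $(1-|\sin t|/t)/2$. For $|z|\le2$, the matrix of a move therefore satisfies
$$
z^\top Mz\ge c\lambda^{-2}\big((z\cdot\xi)^2+(z\cdot\nu)^2\big)-\Lambda^{-14}\quad\text{if the move is non-resonant}, \tag{7}
$$
$$
z^\top Mz\le\Lambda^{-14}\quad\text{if } z\perp\xi,\nu. \tag{8}
$$
Its rank and trace also give $1/4\le\|M\|_F\le2$.

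Finally, a local step from a typical point has length at most $1$. Under Condition 1, a stretch without moves changes $\xi$ by at most $\eta^2$ in $|\cdot|$, and $y$ by at most $\eta^2$ in $\|\cdot\|$.

### B.3 The event $\mathcal G_n$

In each block, let $\Pi$ project onto the orthogonal complement of the two slow positions at the start of the block. Put $B=\Pi\mathcal A^*(b)\Pi$. Then $\|B\|_{\rm op}\le C$, and both $b$ and $B$ are known at the start of the block.

For standard Gaussians $Z,Z'$ that are jointly Gaussian with squared correlation $W$, let $F(W)=\mathbb P(|Z|>1,|Z'|>1)$. By Mehler's formula, $F$ is a power series in $W$ with nonnegative coefficients. Its linear coefficient is $\frac12\big(\mathbb E[(Z^2-1)\mathbf 1\{|Z|>1\}]\big)^2>1/10$. Hence
$$
F(W)-F(\tilde W)\ge(W-\tilde W)/10\qquad\text{for } W\ge\tilde W. \tag{9}
$$

The event $\mathcal G_n$ requires $D_0\ge1/10$, which implies $D_0\ge\delta$ for $C_1\ge3$. It also requires the following, for both chains, all iterations and blocks up to time $n$, and both signs of each momentum.

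- **(E1)** The point $(q,P)$ is typical.
- **(E2)** $|\langle b(p^2-1)\rangle|\le\lambda^{-2}$. For all phases $\varphi$ and weights $W$,
$$\big|\big\langle bW\big[(y\cos\varphi+p\sin\varphi)^2-1-(y^2-1)\cos^2\varphi\big]\big\rangle\big|\le\lambda^{-2}.$$
- **(E3)** $|\nu^\top BV\xi|\le\eta^2$, and $|\nu^\top Q\nu-\operatorname{Tr}Q/N|\le\eta^2$ for $Q\in\{B,BV\}$.
- **(E4)** Consider the span of the other chain's slow position at the start of the block and the ranges of the matrices of this chain's previous $J$ moves. The projection of $\nu$ onto this span has norm at most $\Lambda^{-1}$.
- **(E5)** Let $y$ be the fast position at the start of a block. Choose any subsequence of the block's momenta and any phases $\varphi^{(l)}$. Obtain $\hat y$ from $y$ by the successive maps $z\mapsto z\cos\varphi^{(l)}+p^{(l)}\sin\varphi^{(l)}$, and put $W=\prod_l\cos^2\varphi^{(l)}$. Then for every weight $\tilde W$,
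$$\big|\big\langle\operatorname{sgn}(W-\tilde W)\,[\mathsf I(y)\mathsf I(\hat y)-F(W)]\big\rangle\big|\le\lambda^{-2}.$$

We first treat $D_0$, (E1) and (E5). By Lemma 3.1 and invariance, the law of each chain at any time has density at most $\exp(4\Lambda^{-15}N)$ with respect to $\pi_G$. It is therefore enough to show that, under $\pi_G$ with independent momenta, each requirement fails with probability at most $C\exp(-cN\Lambda^{-10})$.

For (T1) this is Bernstein's inequality. For (T2), use the Chernoff bound with $\mathbb E\exp(A_j^2\mathbf 1\{A_j>\Lambda/2\}/4)\le1+2e^{-\Lambda^2/16}$. For (T3) and $D_0$, use Hoeffding's inequality; the relevant means are below $\lambda^{-1/8}/2$ and above $0.4$ respectively.

In (E5), for fixed choices, the pairs $(y_j,\hat y_j)$ are independent Gaussian pairs with unit variances and squared correlations $W_j$. Hoeffding's inequality gives failure probability $2e^{-c\lambda N}$. There are at most $3^r\exp(CN\log^2\lambda)$ choices.

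For (E2)–(E4), condition on the history at the start of the block and on the chain's own history since then. The new momentum is still standard Gaussian. This is the only place where we use the bound on the look-ahead.

If $\|y\|\le2$, Bernstein's inequality and a union bound show that (E2) fails with probability at most $Ce^{-c\lambda N}$. For (E3), condition also on $p$, which fixes $V$. The Hanson–Wright inequality and the Gaussian tail bound then give $C\exp(-cN\eta^4)$. The span in (E4) has dimension at most $4J+1$, which gives $C\exp(-cN\Lambda^{-2})$.

Since $N\eta^4\ge c\lambda^9d/\kappa$, a union bound yields $\mathbb P(\mathcal G_n)\ge1-ne^{-d/\kappa}$.

### B.4 Two facts about phases

**Fact 1.** *Every phase satisfies $\mathbf E|\cos\varphi|^{-1/2}\le C$.*

Given $G_j$, the absolute value of the phase is uniform on an interval $[z,2z]$. If $z\le1/2$, the integrand is bounded. Otherwise we average an integrable periodic function over an interval of length at least $1/2$.

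**Fact 2.** *Suppose the matrix $M$ of a non-resonant move is at Frobenius distance at least $c\eta\lambda^{-5}$ from the span of matrices $M_1,\dots,M_l$, where $l\ge0$. Under $\mathbf P$, condition on $\omega_j$ and all $\operatorname{Tr}(G_jM_i)$. Then the phase of the move, modulo $\pi$, has density within a factor $2$ of uniform.*

Indeed, the time attached to the move in $\mathcal M$ is at least $1/(2\lambda)$. The phase is thus conditionally Gaussian with standard deviation at least $c\,\omega\eta^2\lambda^{-6}=c\lambda$, which is large.

### B.5 Proof of Lemma 4.2

Consider one move of $X$, and let $\hat y=y\cos\varphi+p\sin\varphi$. Lemma B.1, the Lipschitz bound on $\psi$ and (T2) give
$$\langle|a'-(\hat y^2-1)|\rangle+\langle|a-(y^2-1)|\rangle\le C/\Lambda .$$
By (E2), $\langle bWa'\rangle=\langle bW\cos^2\varphi\;a\rangle+O(\lambda^{-2})$ for every weight $W$.

Apply this backwards from time $i$ to time $i_0$, absorbing the stretches without moves into the error. At time $i_0$ we have $ba=|b||a|$. Therefore
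$$
\langle ba\rangle_{\text{time }i}=\langle W|b||a|\rangle_{\text{time }i_0}+O(J\lambda^{-2}), \tag{10}
$$
where $W$ is now the product of $\cos^2\varphi$ over the moves in between. Write $W=W_1W_2$, with $W_1$ collecting the non-resonant moves and $W_2$ the resonant ones.

For a non-resonant move, let $z$ be the component of $\nu$ orthogonal to the ranges of the previous $J$ matrices. By (E4), $z\cdot\nu\ge1/2$. By (7), $z^\top Mz\ge c\lambda^{-2}$, while this quadratic form vanishes on the earlier matrices. So Fact 2 applies, and successive conditioning gives $\mathbf EW_1^{-1/4}\le C^J$.

There are fewer than $S$ resonant moves, so Fact 1 and Hölder's inequality give $\mathbf EW_2^{-1/(4S)}\le C$. By Markov's inequality,
$$
\mathbf P(W\le\lambda^{-1/2})\le C^J\lambda^{-1/16}+C\lambda^{-1/(16S)}\le\lambda^{-1/32}+Ce^{-5r/(16c_1)}\le\delta/8,
$$
provided $c_1$ is small enough in terms of $C_1$.

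By (G3), (T3) and $\langle|b|\rangle\ge\delta$, a fraction at least $\delta/2$ of the indices has $|b_j|=1$, $|a_j|>\lambda^{-1/8}$ and $W_j>\lambda^{-1/2}$. The right side of (10) is thus at least $\frac12\delta\lambda^{-5/8}-CJ\lambda^{-2}\ge1/\lambda$.

The argument for $Y$ is the same, with $b\tilde a=-|b||\tilde a|$ at time $i_0$. ∎

### B.6 Proof of Lemma 4.3

Exchanging the chains replaces $b$ by $-b$, so we may assume that $X$ moves. Let $M$ and $\varphi$ belong to its first move in the block. Let $\tilde M_l$ and $\tilde\varphi^{(l)}$ belong to the moves of $Y$ in the block, if there are any.

*Step 1: a statistic of definite sign.* At the first move of $X$ we have $|B\xi|=O(\eta^2)$. Inserting $\Pi$ changes $\operatorname{Tr}\mathcal A^*(b)$ and $\operatorname{Tr}(\mathcal A^*(b)V)$ by $O(1)$. Hence (G2) and (E3) give
$$
\nu^\top B\nu=O(\eta^2),\qquad\nu^\top BV\xi=O(\eta^2),\qquad\nu^\top BV\nu=\eta\langle be\rangle+O(\eta^2\Lambda^2).
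$$
Expanding $\hat M$ and using $|\xi^1|\le\eta\Lambda^3$, we get
$$
\operatorname{Tr}(BM)=-\eta\,\beta(t)\langle be\rangle+O(\eta^2\Lambda^6),\qquad\beta(t)=\frac1t\int_0^t\sin u\,(\sin u-u\cos u)\,du .
$$
With $z=2t$,
$$
\beta(t)=\frac{z(2+\cos z)-3\sin z}{4z}=\frac{2+\cos z}{4z}\int_0^z\Big(\frac{1-\cos u}{2+\cos u}\Big)^2du\ge c\min(t,1)^4 .
$$
This is a form of the classical Cusa–Huygens inequality.

By (T2), (E2) and (3), $\langle be\rangle=\frac12\langle ba\rangle+O(\lambda^{-2})\ge1/(3\lambda)$. Since $t\ge1/\lambda$, we obtain
$$
\operatorname{Tr}(BM)\le-c\eta\lambda^{-5}.
$$
If $Y$ moves, the same computation gives $\operatorname{Tr}(B\tilde M_1)>0$.

*Step 2: no move of $Y$ imitates this move.* We show that $\|M-\theta\tilde M_l\|_F\ge c\eta\lambda^{-5}$ for every $l$ and every real $\theta$.

Let $l=1$. For $\theta\ge0$ the claim follows from Step 1, because $\|B\|_{\rm op}\le C$ and the difference has rank at most $8$. For $\theta<0$, positive semidefiniteness shows that the norm is at least $\|M\|_F$.

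Let $l\ge2$, and let $\xi_*$ be the normalized slow position of $X$ at the start of the block. By Lemma B.1 and (E4), a move of $Y$ with time $\tilde t$ multiplies $\xi_*\cdot\tilde\xi$ by $\cos\tilde t$ and adds $O(\Lambda^{-1})$. At the start of its $l$-th move, therefore,
$$|\xi_*\cdot\tilde\xi|\le|\cos\tilde t_1|+O(r/\Lambda),\qquad|\xi_*\cdot\tilde\nu|=O(\Lambda^{-1}).$$
Let $z$ be the component of $\xi_*$ orthogonal to these $\tilde\xi$ and $\tilde\nu$. The first move of $Y$ is non-resonant, so (T1) gives
$$z\cdot\xi_*=|z|^2\ge\sin^2\tilde t_1-O(r/\Lambda)\ge1/(2\lambda^2).$$
Now (7) gives $z^\top Mz\ge c\lambda^{-6}$, and (8) gives $z^\top\tilde M_lz\le\Lambda^{-14}$. This proves the claim for $|\theta|\le12$. For $|\theta|>12$ it follows from $\|\tilde M_l\|_F\ge1/4$ and $\|M\|_F\le2$.

*Step 3: the weights differ.* Let $W$ and $\tilde W$ be the products of squared cosines over the moves of $X$ and of $Y$ in the block. For $\varrho\in(0,1)$, let $E=\{|\cos\varphi|\le\varrho\}$.

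By Fact 2 and Step 2, $\mathbf P(E)\ge c\varrho$ and $\mathbf P(E\mid\tilde\varphi^{(l)})\le C\varrho$. With Fact 1, this gives
$$\mathbf E\big[|\cos\tilde\varphi^{(l)}|^{-1/2}\,\big|\,E\big]\le C_2$$
for an absolute constant $C_2\ge1$. By Markov's inequality and the arithmetic–geometric mean inequality, $\tilde W\ge(2C_2)^{-4r}$ with conditional probability at least $1/2$. If $Y$ does not move, then $\tilde W=1$ and this is trivial.

Choose $\varrho^2=(2C_2)^{-4r}/2$. Since $W\le\varrho^2$ on $E$,
$$
\mathbf E|W-\tilde W|\ge c\varrho^3\ge40\,e^{-C_1r}=40\delta .
$$
This fixes $C_1$, independently of $c_1$.

*Step 4: the positions differ.* Apply (E5) to each chain, with its actual moves and phases. Denote the resulting vectors by $\hat y$ and $\check y$. By (9), (G3) and Step 3,
$$
\big\langle\operatorname{sgn}(W-\tilde W)\,[\mathsf I(y)\mathsf I(\hat y)-\mathsf I(\tilde y)\mathsf I(\check y)]\big\rangle\ge4\delta-3\lambda^{-2}. \tag{11}
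$$

Let $y'$ be the fast position of $X$ at the end of the block. Lemma B.1 gives $\langle|y'-\hat y|\rangle\le Cr\Lambda^{-2}$, so $\langle|\psi(y')-\psi(\hat y)|\rangle\le Cr/\Lambda$. By (T3), $\mathsf I(y')$ and $\mathsf I(\hat y)$ differ on a fraction at most $2\lambda^{-1/8}$ of the indices. The same holds for $Y$.

The left side of (11) is therefore at most $D_i+D_{i+r}+4\lambda^{-1/8}$. Since $\delta\ge\lambda^{-1/64}$, the lemma follows. ∎

### B.7 Proof of Theorem 5.1(b) and (c)

Consider an iteration from a typical point. For $\varepsilon\le d^{-2}$, equation (4) bounds all energy errors by $1/\lambda$. Acceptance probabilities are then $1-O(1/\lambda)$, and multinomial weights are uniform up to a factor $1+O(1/\lambda)$.

NUTS detects no U-turn on any piece of trajectory of duration at most $1$. To see this, it suffices to show that $\dot q(u)\cdot\dot q(u')>0$ whenever $|u-u'|\le1$. The $w$-part is a harmonic oscillator of dimension at least $0.94d$. By (T1) and (5), it contributes at least $0.94d\,(\cos1-o(1))\ge d/2$. The $(s,x)$-part evolves autonomously with energy at most $0.06d$, so it contributes at most $0.13d$ in absolute value.

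The final NUTS window therefore has length at least $1/3$. Biased progressive selection chooses from its last added half with probability $1-O(1/\lambda)$.

In any interval of length at least $1/7$, resonant times make up a fraction $O(1/\lambda)$. In all cases of the theorem, the iteration is thus a move with probability at least $1/4$. Given that it is a move, it is resonant with probability at most $C/\lambda$ in case (c), and never in case (b).

All points are typical on $\mathcal G_n$. For each chain, the probability that $\mathcal G_n$ holds and Condition 1 fails is therefore at most
$$
n\,2^J(C/\lambda)^S+n\,(3/4)^{\sqrt d/\kappa},
$$
with the first term absent in case (b). Since $S\ge J/(10r)$, that term is at most $n\lambda^{-S/2}\le n\exp(-c\log^2\kappa/r)$. Theorem 4.1 and $d\ge\kappa^3$ complete the proof. ∎

### B.8 Proof of Proposition 5.2

We use the following case of Theorem 1 of Mitra et al. (2026).

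> Let $U$ be $C^2$ and $\mu$-strongly convex with Lipschitz gradient. Let ideal HMC use the decreasing triangular density on $[0,2\sqrt{6/\mu}]$ for its integration time. If $\rho_0$ has a positive density, a finite second moment and finite relative entropy, then $\mathrm{KL}(\rho_0\mathcal K^n\|\pi)\le(17/18)^n\,\mathrm{KL}(\rho_0\|\pi)$.

With $\mu=3/8$, this sampler is ideal multinomial HMC with $T=8$.

*One-step smoothing.* Fix $|q|\le d$. By (G1), the third derivatives of $U$ are bounded by $d^C$. So some $Q=\exp(d^{C})$ bounds the first two derivatives of the flow and of its inverse up to time $8$. Let $L_t=\partial q(t)/\partial P$, and call $t$ *singular* for $P$ if the least singular value of $L_t$ is at most $Q^{-20}$.

We use a quantitative form of the classical count of conjugate points. Suppose an interval of length $Q^{-6}$ contains singular times $t_1,\dots,t_{d+1}$ that are pairwise at least $Q^{-8}$ apart. Choose unit vectors $v_i$ with $|L_{t_i}v_i|\le Q^{-20}$, and set $z_i(t)=L_tv_i$ and $h_i=\dot z_i(t_i)$. Then $1/(2Q)\le|h_i|\le Q$.

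Each $z_i$ solves $\ddot z=-\nabla^2U(q(t))z$ with $z(0)=0$. Hence $\dot z_i\cdot z_j=z_i\cdot\dot z_j$ at all times. Evaluating at $t_i$ gives $|h_i\cdot z_j(t_i)|\le Q^{-19}$. Taylor's formula gives
$$z_j(t_i)=(t_i-t_j)h_j+O(Q^{-20}+Q^2|t_i-t_j|^2).$$
So $|h_i\cdot h_j|\le CQ^{-3}$ for $i\ne j$. The normalized Gram matrix of these $d+1$ vectors in $\mathbb R^d$ is then strictly diagonally dominant, which is impossible. Singular times therefore have probability $O(dQ^{-2})$.

For fixed $t$, consider the momenta with $|P|\le2\sqrt d$ for which $t$ is not singular. Cover this set by $\exp(d^C)$ balls of radius $Q^{-21}/2$ centered in it. On each ball, $P\mapsto q(t)$ is injective with Jacobian at least $(Q^{-20}/2)^d$. Energy conservation gives $\pi(q(t))\ge\exp(-d^C)$.

It follows that $\mathcal K(q,\cdot)$ is within $1/50$ in total variation of a law with density at most $\exp(d^C)$ relative to $\pi$. Mixing in a small multiple of $\pi$ makes this density positive. Its relative entropy is at most $d^C$, so the cited theorem and Pinsker's inequality give the mixing bound.

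*The block coupling.* Under Assumption 2, both starting points satisfy $|q|\le d$ with probability at least $0.95$. Couple $\mathcal K^r(X_0,\cdot)$ and $\mathcal K^r(Y_0,\cdot)$ maximally and fill in the intermediate states. The chains meet with probability at least $0.95\cdot0.8>3/4$.

*The spectral gap.* Linearizing the entropy inequality shows that the reversible multinomial kernel has gap at least $1-\sqrt{17/18}\ge1/36$. In stationarity, let $\mathcal E_t(h)=\frac12\mathbb E\,(h(q(t))-h(q(0)))^2$. The function $t\mapsto\mathcal E_t(h)^{1/2}$ is even and subadditive.

If $t,t'$ are independent and uniform on $[1,3]$, then $4(t-t')$ has the law of the multinomial time for $T=8$. Moreover $\mathcal E_{4(t-t')}\le32(\mathcal E_t+\mathcal E_{t'})$. The Metropolis kernel therefore has gap at least $1/(36\cdot64)$. ∎

### B.9 Proof of Proposition 5.3

With a shared momentum, the difference $z$ of the two trajectories solves $\ddot z=-\bar H(u)z$ with $\dot z(0)=0$, where $\frac12I\preceq\bar H(u)\preceq\kappa I$. For $0\le u\le t\le1/(2\kappa)$ we have $|z(u)-z(0)|\le\kappa u^2|z(0)|$. Hence
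$$
|z(t)|\le\Big(\Big\|I-\int_0^t(t-u)\bar H(u)\,du\Big\|_{\rm op}+\frac{\kappa^2t^4}{12}\Big)|z(0)|\le(1-t^2/8)\,|z(0)| .
$$

Each iteration is a move with $|t|\in[1/(4\kappa),1/(2\kappa)]$ with probability at least $c/(\kappa T)$. Let $\mathcal B$ be the ball of radius $C\sqrt d$ around the mode, so that $\pi(\mathcal B^c)\le e^{-d}$. If both chains start in $\mathcal B$, then $l=\lceil C\kappa^2\log d\rceil$ consecutive such moves bring them within distance $d^{-2}$.

Suppose they are still in $\mathcal B$ and the next iteration is a random-walk proposal. The two proposals coincide with probability $1-o(1)$. With probability $1/2-o(1)$ or more, $\nabla U(q)\cdot P\le0$ and $|P|\le2\sqrt d$. The common proposal then raises $U$ by at most $1$ for either chain, so both accept with probability at least $e^{-1}$.

Each stretch of $l+1$ iterations therefore produces a meeting or an exit from $\mathcal B$ with conditional probability at least $c\alpha\,(c/(\kappa T))^l$. By stationarity, an exit up to time $n$ has probability at most $2(n+1)e^{-d}$. Taking $n=d^{\,C\kappa^2\log(2\kappa T)}$ with $C$ large proves the claim. ∎
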